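\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dist}{\mathrm{dist}}

\title[A converse to the degree theorem]{Polynomial complementarity problems with well-conditioned leading terms of high degree: a converse to the degree theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f,g\colon\R^n\to\R^n$ be polynomial maps of degree $d$, and suppose that the minimum $\min\{f^\infty,g^\infty\}$ of their leading terms vanishes only at the origin, with topological degree $\delta$. If $\delta\ne0$, the problem
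\[
f(x)\ge0,\qquad g(x)\ge0,\qquad\langle f(x),g(x)\rangle=0
\]
is known to be solvable whatever the lower order terms are. We prove a converse when $n\ge2$ is fixed, $d$ is large, and the condition number of the leading terms is at most a fixed power of $d$. For every integer $0\le j\le c_nd^n$, the lower order terms can then be chosen so that there are exactly $|\delta|+2j$ solutions, all nondegenerate. Kostlan random leading terms have this property with probability $1-O(d^{-a})$ for every $a$. For arbitrary $d$, and with no bound on the condition number, the count $|\delta|$ is attained once the leading terms are multiplied by $\|x\|^{2k}$, where $k$ depends only on $n$ and $d$. The same results hold when $f$ is the identity, and for square systems of equations.
\end{abstract}

\maketitle

\section{Introduction}

For polynomial maps $f,g\colon\R^n\to\R^n$, the \emph{polynomial complementarity problem} $\mathrm{PCP}(f,g)$ asks for a point $x\in\R^n$ with
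\[
f(x)\ge0,\qquad g(x)\ge0,\qquad\langle f(x),g(x)\rangle=0 .
\]
Its solutions are the zeros of the \emph{natural map} $\min\{f,g\}$. The classical case $f=Id$ includes the linear and the tensor complementarity problems \cite{CPS,Gowda}.

The basic existence theorem of the subject involves only the leading terms $f^\infty$ and $g^\infty$. Suppose that $\min\{f^\infty,g^\infty\}$ vanishes only at the origin, which is called the \emph{$R_0$ property}, and let $\delta$ be its topological degree there. If $\delta\ne0$, then the problem is solvable for every choice of lower order terms. This was proved by Gowda \cite[Theorem~3.1]{Gowda} for $f=Id$, where the conclusion is called the \emph{strong $Q$-property}, and by Pham and Nguyen \cite[Proposition~4.4]{PN} for general pairs; see also \cite{LLH}. When all solutions are nondegenerate, the proof shows that their number is $|\delta|+2j$ for some integer $j\ge0$. For maps of degree at most $d$ this number is at most $(2d)^n$; see \cite[Proposition~3.1]{PN}.

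We ask whether the leading terms impose any further restriction. Can the lower order terms bring the number of solutions down to $|\delta|$? In particular, is $\delta\ne0$ necessary for the conclusion of the existence theorem? Some hypothesis is needed, because there are $Q$-matrices of degree zero \cite{Howe,Sridhar}. Hopf's extension theorem removes superfluous solutions by a \emph{continuous} perturbation. A polynomial approximation of that perturbation may however have degree much larger than $d$, and it then destroys the leading terms.

Related questions have been asked about isolated zeros of equations. Removal of a zero of index zero with estimates on derivatives was studied by Simon and Titus \cite{ST} and by Anker \cite{Anker}. Coffman and Lebl \cite[Question~4.3]{CL} ask whether it can be done by a polynomial homotopy. For gradients, Gusein-Zade \cite{GZ} treated functions of two variables, and Vassiliev \cite[Problem~6B]{Vassiliev} asks for the least number of real critical points of a Morsification.

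In this paper we show that, in fixed dimension and for most leading terms of high degree, $|\delta|$ is the exact minimum. We measure the leading terms by their \emph{condition number} $\kappa$, the reciprocal of their relative Bombieri--Weyl distance to the data without the $R_0$ property. The following results hold for each $n\ge2$. They apply to pairs of a common degree $d$, to the case $f=Id$ with only $g$ perturbed, and to square systems of equations.
\begin{enumerate}
\item[(i)] If $\kappa\le d^A$ and $d\ge d_0(n,A)$, then for every integer $0\le j\le c_nd^n$ there are lower order terms giving exactly $|\delta|+2j$ solutions, all nondegenerate (Theorem~\ref{Main}). Here $c_n>0$ depends only on $n$, so every count allowed by degree theory occurs, up to a fixed fraction of the B\'ezout bound.

\item[(ii)] Under the same hypotheses, the problem is solvable for all lower order terms if and only if $\delta\ne0$ (Corollary~\ref{Converse}).

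\item[(iii)] For \emph{all} $R_0$ leading terms of any degree $d$, the count $|\delta|$ is attained after they are multiplied by $\|x\|^{2k}$ with $k\ge k_0(n,d)$ (Theorem~\ref{Uniform}). The exponent stays bounded as $\kappa\to\infty$.

\item[(iv)] For Kostlan random leading terms, the conclusions of (i) and (ii) hold with probability $1-O(d^{-a})$ for every $a$ (Theorem~\ref{Random}). Constant perturbations do not suffice: with probability tending to $1$, each of them leaves the problem solvable (Proposition~\ref{Constants}).
\end{enumerate}
We give no explicit values of $d_0$ and $k_0$, and (i) and (ii) say nothing about small degrees or worse conditioned data.

The proof uses several known ideas. Relative to its Bombieri--Weyl norm, a form of degree $d$ varies on the sphere at the scale $d^{-1/2}$, whereas polynomials of degree $d-1$ can resolve the scale $d^{-1}$. This gap underlies the low degree approximation theorem of Diatta and Lerario \cite{DL}. We replace a smooth map on small cubes by polynomials of bounded degree, following Yomdin \cite{Yomdin}. We cancel local degrees by a bounded integer flow, as Chambers, Dotterrer, Manin and Weinberger \cite{CDMW} do in their construction of Lipschitz homotopies.

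These ideas are not enough by themselves. When $\kappa=d^A$, the direction of the natural map may turn on scales far below $d^{-1}$, so Lipschitz bounds for it are of no use. The main new step is Proposition~\ref{Standard}. It deforms the data to a standard form by homotopies that stay polynomial of bounded degree on each small cube, even where they pass very close to the complementarity set. It rests on a theorem of Paw{\l}ucki and Ple\'sniak \cite{PP}, which we apply in spaces of maps.

Section~\ref{Prelim} collects notation and tools. Section~\ref{Homotopies} constructs the homotopies, and Section~\ref{Models} builds from them a smooth problem with the least possible number of solutions. Results (i)--(iii) are proved in Section~\ref{Number}, and (iv) in Section~\ref{Generic}.

\section{Preliminaries}\label{Prelim}

\subsection{Notations}
The dimension $n\ge2$ is fixed, and all constants may depend on it. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and the maximum norm, $\Sp^{n-1}$ for the unit sphere of $\R^n$, and $[s]_+:=\max\{s,0\}$.

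We treat three problems together. In each of them the datum is a map $F\colon\R^n\to\R^N$, and the \emph{solutions of $F$} are the zeros of a natural map $\m_F$. They all lie in a set $X$.
\[
\begin{array}{llll}
\text{(P)}\ \text{pairs } F=(f,g): & N=2n, & X=\R^n, & \m_F=\min\{f,g\};\\
\text{(C)}\ \text{classical problem:} & N=n, & X=\R^n_+, & \m_F=\min\{Id,F\};\\
\text{(E)}\ \text{equations:} & N=n, & X=\R^n, & \m_F=F.
\end{array}
\]
Define $\varrho\colon\R^N\to\R^n$ by $\varrho(a,b):=\min\{a,b\}$ in case (P), and let $\varrho$ be the identity otherwise. Put $\Gamma:=\varrho^{-1}(0)$ and $Y:=\R^N\setminus\Gamma$. For $x\in X$ let $\Gamma_x:=\Gamma$ in cases (P) and (E), and let
\[
\Gamma_x:=\{b\in\R^n_+ : b_i=0\text{ whenever }x_i>0\}
\]
in case (C). A point $x\in X$ is a solution of $F$ exactly when $F(x)\in\Gamma_x$. The sets $\Gamma_x$ form a finite family of closed semialgebraic cones, and $\Gamma_x=\Gamma$ for $x\in\operatorname{int}X$. Moreover,
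\begin{equation}\label{nest}
\Gamma_x\subset\Gamma_{x'}\quad\text{if $x,x'\in X$ and $x'_i=0$ whenever $x_i=0$.}
\end{equation}
The point $y_0:=(-1,\dots,-1)\in\R^N$ is at distance at least $1$ from every $\Gamma_x$.

\begin{lemma}\label{Conn}
The map $\varrho\colon Y\to\R^n\setminus\{0\}$ is a homotopy equivalence. For each $x\in X$, the set $\R^N\setminus\Gamma_x$ is $(n-2)$-connected.
\end{lemma}

\begin{proof}
The first assertion is trivial in cases (C) and (E). In case (P) it holds because $(a,b)\mapsto(\min\{a,b\},a-b)$ is a homeomorphism of $\R^{2n}$. The second assertion follows whenever $\Gamma_x=\Gamma$. Otherwise we are in case (C) and some $x_i$ vanishes. Then $\Gamma_x$ is a convex cone containing the $i$th unit vector $e^i$ but not $-e^i$. Its complement is therefore star-shaped about $-e^i$.
\end{proof}

\subsection{The notion of degree}
A solution $x$ of a $C^1$ map $F$ is \emph{nondegenerate} if the two arguments of each minimum in $\m_F$ differ at $x$ and $D\m_F(x)$ is invertible. Its \emph{index} is the sign of $\det D\m_F(x)$. Solutions, nondegeneracy and indices are unchanged when $F$ is multiplied by a positive smooth function.

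In $\operatorname{int}X$ these notions depend only on $\varrho\circ F$ and, in case (P), on the condition $f_i\ne g_i$. Suppose that $F$ has only nondegenerate solutions in a closed ball or cube in $\operatorname{int}X$, and none on its boundary. By the inverse function theorem, all maps sufficiently $C^1$-close to $F$ have the same number of solutions there, nondegenerate and with the same indices.

For $e=\pm1$ let $\ell_e(v):=(ev_1,v_2,\dots,v_n)$, followed in case (P) by $n$ entries equal to $1$. The map $\ell_e$ will be our local model, for $\|v\|<1$, of a nondegenerate solution of index $e$ in $\operatorname{int}X$.

Let $\mathcal H_d$ be the space of homogeneous polynomial maps $\R^n\to\R^N$ of degree $d\ge1$. We say that $H\in\mathcal H_d$ \emph{is $R_0$} if its only solution is $0$, and we then put $\delta(H):=\deg(\m_H,0)$. If $\deg p<d$, the solutions of the maps $H+sp$, $0\le s\le1$, form a bounded set. Hence $\m_{H+p}$ has degree $\delta(H)$ on large balls; this is the argument of \cite{Gowda,PN}. If all solutions of $H+p$ are nondegenerate, it gives
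\begin{equation}\label{sum}
\text{the sum of the indices of the solutions of $H+p$ equals }\delta(H).
\end{equation}

By the \emph{degree} of a map $a$ from a closed oriented $(n-1)$-manifold to $Y$ we mean the degree of $\varrho\circ a/\|\varrho\circ a\|$. We use the same word for a map on an oriented $(n-1)$-dimensional cube that equals $y_0$ on the boundary, the boundary being collapsed to a point. By Lemma~\ref{Conn} and Hopf's theorem \cite[Chapter~5]{Hirsch}, a map of total degree zero from the boundary of a compact connected oriented $n$-manifold to $Y$ extends to a map of the manifold into $Y$.

\subsection{The condition number}
The Bombieri--Weyl norm of $H=\sum_{|\alpha|=d}H_\alpha x^\alpha$ is given by $\|H\|^2:=\sum\frac{\alpha!}{d!}\|H_\alpha\|^2$. It is invariant under orthogonal changes of the variables; see \cite{SS}. For a unit vector $x$ we have $\|H(x)\|\le\|H\|$, and the form $\langle\cdot,x\rangle^d$ has norm $1$.

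For any continuous map $H\colon\Sp^{n-1}\to\R^N$ put
\[
\mu(H):=\min\{\dist(H(x),\Gamma_x) : x\in X,\ \|x\|=1\}.
\]
The minimum exists because the function being minimized is lower semicontinuous, by \eqref{nest}. For $H\in\mathcal H_d$, the two properties of the norm just stated show that $\mu(H)$ is the distance from $H$ to the set of elements of $\mathcal H_d$ that are not $R_0$. The \emph{condition number} of $H\neq 0$ is
\[
\kappa(H):=\|H\|/\mu(H)\in[1,\infty].
\]

We shall need the estimate
\begin{equation}\label{deriv}
\|H\|_{C^k(\Sp^{n-1})}\le C_k\,d^{k/2}\|H\|,\qquad k=0,1,2,\dots
\end{equation}
By invariance it suffices to check it at $v=0$ in the chart $v\mapsto(v,1)/\sqrt{1+\|v\|^2}$. There $H$ becomes $(1+\|v\|^2)^{-d/2}H(v,1)$. The Taylor coefficients of order $k$ of the first factor are $O(d^{k/2})$, and those of the second have norm at most $d^{k/2}\|H\|$. This proves \eqref{deriv}. The estimate also holds on $\Sp^n$ when $H$ is regarded as a form in $n+1$ variables.

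\subsection{Polynomial arcs in semialgebraic sets}
Paw{\l}ucki and Ple\'sniak \cite[Section~6]{PP} proved that bounded open subanalytic sets are \emph{uniformly polynomially cuspidal}. We use the following case of their theorem.

\begin{lemma}\label{UPC}
Let $U$ be a bounded open semialgebraic subset of a finite-dimensional real affine space $V$, with distance given by a norm. There are $c>0$ and integers $l,m\ge1$ such that each $a\in U$ is the initial point $\gamma(0)$ of a polynomial arc $\gamma\colon[0,1]\to V$ of degree at most $l$ satisfying
\begin{equation}\label{cusp}
\dist(\gamma(t),V\setminus U)\ge c\,t^m\qquad\text{for all }t\in[0,1].
\end{equation}
\end{lemma}

The arcs of degree at most $l$ that satisfy \eqref{cusp} form a compact set, which we denote by $\mathcal C$.

\begin{lemma}\label{Arc}
Suppose in addition that $U$ is connected, and fix $a_0\in U$. There are $c'>0$ and integers $l',m\ge1$ such that each $a\in U$ is joined to $a_0$ by a polynomial arc $\gamma$ of degree at most $l'$ with
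\[
\dist(\gamma(t),V\setminus U)\ge c'\,\dist(a,V\setminus U)^m\qquad\text{for all }t\in[0,1].
\]
\end{lemma}

\begin{proof}
Fix $\gamma_1\in\mathcal C$. Choose a continuous arc $\tilde\gamma$ that equals $\gamma_1$ on $[0,1/2]$, stays in $U$ on $[1/2,1]$, and ends at $a_0$. Let $s$ be a polynomial within $\epsilon$ of the continuous function $(\tilde\gamma-\gamma_1)/t^m$. For $\gamma_2\in\mathcal C$ within $\epsilon$ of $\gamma_1$, put
\[
\gamma(t):=\gamma_2(t)+t^m\big(s(t)-s(1)+a_0-\gamma_2(1)\big).
\]
This arc joins $\gamma_2(0)$ to $a_0$. It is within $3\epsilon t^m$ of $\gamma_2$ on $[0,1/2]$, and within $4\epsilon$ of $\tilde\gamma$ on $[1/2,1]$. For small $\epsilon$ it therefore satisfies \eqref{cusp} with a smaller constant. By compactness of $\mathcal C$, one such constant and one degree bound serve for all $a\in U$.

The arcs so obtained have bounded degree and lie in $U$, so they have a common Lipschitz constant $C$. Let $\eta:=\dist(a,V\setminus U)$, which is bounded above. For $t\le\eta/(2C)$ the distance from $\gamma(t)$ to $V\setminus U$ is at least $\eta/2$. For larger $t$ we use \eqref{cusp}.
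\end{proof}

\subsection{Polynomial approximation}
Let $I:=[0,1]$ and $\omega(x):=\prod_{i=1}^jx_i(1-x_i)$ on $I^j$. A continuous map on $I^j$ vanishing on $\partial I^j$ is a uniform limit of polynomials vanishing on $\partial I^j$. Indeed, we may assume that its support is in the interior, divide by $\omega$, and apply Weierstrass' theorem.

We also need a localized form of Jackson's theorem. We include the standard proof.

\begin{lemma}\label{Jackson}
There are linear operators $T_d$, from the continuous functions on $\Sp^n$ to the polynomials of degree at most $d-1$ on $\R^{n+1}$, which commute with $y\mapsto-y$ and have the following properties for every $k\ge1$.
\begin{enumerate}
\item[(i)] $\|T_d\Psi-\Psi\|_{C^i(\Sp^n)}\le C_kd^{-k}\|\Psi\|_{C^{k+i}(\Sp^n)}$ for smooth $\Psi$ and $i=0,1$.
\item[(ii)] At points of $\Sp^n$ at distance at least $\epsilon$ from the support of $\Psi$, the function $T_d\Psi$ and its first derivatives are bounded by $C_{k,\epsilon}d^{-k}\|\Psi\|_{C^0}$.
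\end{enumerate}
\end{lemma}

\begin{proof}
Extend $\Psi$ as $\chi(\|y\|)\Psi(y/\|y\|)$, where $\chi$ is smooth, supported in $(1/2,3/2)$, and $\chi(1)=1$. The substitution $y_i=2\cos\vartheta_i$, which is a local diffeomorphism over $\Sp^n$, gives a periodic function of $\vartheta\in\R^{n+1}$, even in each variable. Multiply its Fourier coefficient at $\xi\in\Z^{n+1}$ by $\zeta(\xi/d)$. Here $\zeta$ is smooth, even in each variable, equal to $1$ near $0$, and supported in $\{\sum|\xi_i|<1\}$. The result is a polynomial $T_d\Psi$ in $y$ of degree at most $d-1$.

In the variable $\vartheta$ this operation is convolution with $d^{n+1}\mathcal K(d\vartheta)$, where $\mathcal K$ is a Schwartz function with integral $1$ whose higher moments vanish. Taylor's formula gives (i), and the decay of $\mathcal K$ gives (ii). Finally, $y\mapsto-y$ corresponds to a translation in $\vartheta$.
\end{proof}

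\section{Piecewise polynomial homotopies}\label{Homotopies}

A \emph{cell of mesh $1/r$} is a closed face, of any dimension, of a cube of the grid $r^{-1}\Z^n$. Cells of mesh $1$ are called \emph{unit cells}. We identify a $j$-dimensional unit cell with $I^j$ by translating it and deleting its constant coordinates. For an integer $M\ge2$ put
\[
K:=\{x\in X : \|x\|_\infty=M\}.
\]
This set is a union of unit cells of dimension $n-1$. For a unit cell $\sigma\subset K$, let $\Gamma_\sigma$ be the common value of $\Gamma_x$ on its relative interior. Then $\Gamma_\sigma\subset\Gamma_x$ for all $x\in\sigma$, and $\Gamma_\sigma=\Gamma$ if $\dim\sigma=n-1$.

\begin{definition}
Let $B$ be a positive integer. A continuous homotopy $h\colon K\times I\to\R^N$ is \emph{$B$-tame} if
\[
\|h(x,t)\|\le B\quad\text{and}\quad\dist(h(x,t),\Gamma_x)\ge M^{-B}\qquad\text{for all }(x,t),
\]
and there is an integer $r\le B$ such that $h$ is a polynomial of degree at most $B$ on $\tau\times I$ for each cell $\tau\subset K$ of mesh $1/r$. A map on $K$ is $B$-tame if it is so as a constant homotopy.
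\end{definition}

In the next statement, neither $B'$ nor $\mathcal L$ depends on $M$.

\begin{proposition}\label{Standard}
For each $B$ there are an integer $B'$ and a finite set $\mathcal L$ of maps $I^{n-1}\to Y$, equal to $y_0$ on $\partial I^{n-1}$, with the following property. For every $M\ge2$, every $B$-tame map $h$ on $K$ is joined, by a chain of $2n$ homotopies that are $B'$-tame, to a map $h^*$ whose restriction to each $(n-1)$-dimensional unit cell belongs to $\mathcal L$.
\end{proposition}

\begin{proof}
We make one step for each $j=0,\dots,n-1$, using two homotopies and increasing $B$ each time. Before step $j$, the map $h$ is $B$-tame and equals $y_0$ on all unit cells of dimension less than $j$. We may assume $B\ge2n$, and we take $r:=B!$ as a common mesh for all such maps. No constant below depends on $M$ or $h$.

\subsubsection*{Deformation on one cell}
For an integer $l>B$, let $V_l$ be the space of continuous maps $I^j\to\R^N$ that equal $y_0$ on $\partial I^j$ and are polynomials of degree at most $l$ on each cell of mesh $1/r$. It is a finite-dimensional affine space, with the distance given by the supremum norm. (For $j=0$ it is $\R^N$.) Given a $j$-dimensional unit cell $\sigma\subset K$, put
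\[
U_l:=\{a\in V_l : \sup\|a\|<l,\ a(I^j)\cap\Gamma_\sigma=\emptyset\}.
\]
This is a bounded open semialgebraic set, so it has finitely many components \cite{BCR}. Only finitely many cones $\Gamma_\sigma$ occur, and we make the following choices once for each of them.

If $j=n-1$, take $l:=B+1$ and choose a base point in each component of $U_l$.

If $j\le n-2$, choose a point $a$ in each component of $U_{B+1}$. By Lemma~\ref{Conn}, it is homotopic to the constant $y_0$ in $\R^N\setminus\Gamma_\sigma$, relative to $\partial I^j$. The difference between this homotopy and $(1-t)a+ty_0$ vanishes on $\partial I^{j+1}$. Approximating it by a polynomial that vanishes there, we obtain a path from $a$ to $y_0$ in $U_l$ for large $l$. Fix $l$ so large that all of $U_{B+1}$ lies in the component of $U_l$ containing the constant $y_0$, and take this constant as the base point.

In both cases $h|_\sigma$ lies in $U_{B+1}$, and its distance from $V_l\setminus U_l$ is at least $M^{-B}$. Lemma~\ref{Arc} joins it to the base point $a_\sigma$ of its component by a polynomial arc of bounded degree that stays at distance at least $c'M^{-Bm}$ from $V_l\setminus U_l$. We write this arc as a homotopy $\gamma_\sigma\colon\sigma\times I\to\R^N$, and claim that
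\begin{equation}\label{margin}
\dist(\gamma_\sigma(x,t),\Gamma_x)\ge c''M^{-Bm}\qquad\text{for all }(x,t)\in\sigma\times I .
\end{equation}

Let $a:=\gamma_\sigma(\cdot,t)$. The elements of $U_l$ have a common Lipschitz constant. Hence $\|a(x)-y_0\|\le1/2$ in a fixed neighbourhood of $\partial I^j$, and \eqref{margin} holds there. Outside this neighbourhood, $\Gamma_x=\Gamma_\sigma$ and $\omega(x)$ is bounded below. For $y\in\Gamma_\sigma$, the map $a+\omega\cdot(y-a(x))/\omega(x)$ belongs to $V_l\setminus U_l$. Therefore $\|y-a(x)\|\ge\omega(x)c'M^{-Bm}$, which proves the claim.

\subsubsection*{Extension to $K$}
Let $\theta\colon\R\to\R$ be the continuous function that equals $i/r$ on the closed $\frac1{3r}$-neighbourhood of $i/r$, for each $i\in\Z$, and is affine between these neighbourhoods. Apply it to each coordinate. Then $\theta$ maps every cell of mesh $1/r$ into itself and is affine on every cell of mesh $1/(3r)$. By \eqref{nest}, the homotopy $h((1-t)x+t\theta(x))$ from $h$ to $h\circ\theta$ is tame. It is the first of our two homotopies.

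For the second, put
\[
\lambda(s):=[1-3r\,\dist(s,\Z)]_+,\qquad J(x):=\{i : \dist(x_i,\Z)>1/(3r)\}.
\]
The point $\theta(x)$ lies in the relative interior of a unit cell $\sigma(x)$ of dimension $|J(x)|$. Define
\[
h'(x,t):=\begin{cases}
\gamma_{\sigma(x)}\Big(\theta(x),\ t\prod_{i\notin J(x)}\lambda(x_i)\Big)&\text{if }|J(x)|=j,\\[2pt]
h(\theta(x))&\text{otherwise.}
\end{cases}
\]

Let $\tau\subset K$ be a cell of mesh $1/(3r)$. On its relative interior $J(x)$ and $\sigma(x)$ have constant values $J$ and $\sigma$, and $h'$ is given by a polynomial of bounded degree. We check that the same polynomial gives $h'$ at every $x\in\tau$. We have $J(x)\subset J$, and only the case $J(x)\ne J$ needs attention.
\begin{itemize}
\item If $|J|<j$, the second formula applies on all of $\tau$.
\item If $|J|=j$, then $\theta(x)\in\partial\sigma$, and both expressions equal $y_0$.
\item If $|J|>j$, the formula changes only where $|J(x)|=j$. There $\lambda(x_i)=0$ for $i\in J\setminus J(x)$, so the first formula gives $\gamma_{\sigma(x)}(\theta(x),0)=h(\theta(x))$.
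\end{itemize}
Thus $h'$ is continuous and piecewise polynomial. By \eqref{nest} and \eqref{margin} it is tame; since $M\ge2$, the constant $c''$ can be absorbed in the exponent.

We have $h'(\cdot,0)=h\circ\theta$. On each $j$-dimensional unit cell $\sigma$ we have $h'(\cdot,1)=a_\sigma\circ\theta$. For $j\le n-2$ this is the constant $y_0$, so the next step can begin. For $j=n-1$ these maps belong to a fixed finite set $\mathcal L$.
\end{proof}

\section{Smooth models}\label{Models}

For a map $H$ on $\Sp^{n-1}$ write $\widehat H(x):=H(x/\|x\|)$. Let $\mathbb B$ be the closed ball of radius $1/8$ about $x^\circ:=(1/2,\dots,1/2)$. We now construct a smooth problem that agrees with $\widehat H$ near infinity and whose solutions all have the same index.

\begin{proposition}\label{Model}
Given positive numbers $A,B_0,B_1,\dots$, there are positive numbers $M_0$, $A'$, $\rho<1/2$, $C_0,C_1,\dots$ with the following property. Let $M\ge M_0$ be an even integer, and let $H\colon\Sp^{n-1}\to\R^N$ be a smooth map with
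\[
\mu(H)\ge M^{-A}\qquad\text{and}\qquad\|H\|_{C^k}\le B_kM^{2k/3}\quad\text{for all }k\ge0 .
\]
Then there are a smooth map $\Phi\colon\R^n\to\R^N$, a sign $e$, and a finite, possibly empty, family of disjoint closed balls $\mathbb D_i\subset(\operatorname{int}X)\setminus\mathbb B$, with centres $z_i$ and radius $\rho/M$, such that
\begin{enumerate}
\item[(a)] $\Phi(x)=\widehat H(x)$ for $\|x\|_\infty\ge3$, and $\Phi=y_0$ on $\mathbb B$;
\item[(b)] $\|\Phi\|_{C^k}\le C_kM^k$ for all $k\ge0$;
\item[(c)] $\Phi(x)=\ell_e(M(x-z_i))$ on $\mathbb D_i$;
\item[(d)] $\dist(\Phi(x),\Gamma_x)\ge M^{-A'}$ for all $x\in X\setminus\bigcup_i\mathbb D_i$.
\end{enumerate}
\end{proposition}

The proof needs a lemma on flows. The \emph{divergence} of a flow on a graph is its net outflow at each vertex.

\begin{lemma}\label{Flow}
Let $u$ be an integer-valued function on the grid graph $\{1,\dots,L\}^n$ with sum zero and $|u|\le B$. Suppose that $u$ vanishes at every vertex whose coordinates all lie in $(B,L-B]$. Then $u$ is the divergence of an integer flow bounded by a constant depending only on $n$ and $B$.
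\end{lemma}

\begin{proof}
Let $E_i$ denote averaging along the lines in direction $i$. For any function $v$, taking partial sums shows that $v-E_iv$ is the divergence of a flow along these lines. On each line this flow is at most twice the sum of $|v|$ over the line.

Write $u=\sum_iu_i$, where $|u_i|\le B$ and $u_i$ vanishes when the $i$th coordinate lies in $(B,L-B]$. Replacing $u_i$ by $E_iu_i$ requires a flow bounded by $4B^2$. The function $\sum_iE_iu_i$ has sum zero and is bounded by $2nB^2/L$. Applying $E_1,\dots,E_n$ in turn reduces it to zero, and each of these steps requires a flow bounded by $4nB^2$.

We have found a bounded real flow with divergence $u$. The incidence matrix of a directed graph is totally unimodular, so there is an integer flow with the same divergence and the same bound, rounded up.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Model}]
We work first in the variable $\xi=Mx$ and assume throughout that $M$ is large. For $\|\xi\|_\infty\ge M$, the derivatives of order $k$ of $\widehat H(\xi)$ are $O(M^{-k/3})$.

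\subsubsection*{Step 1: the boundary data}
On each unit cell of $K$, interpolate $\widehat H$ by a polynomial of degree $l:=\lceil3A\rceil$ in each variable, at the points of $l^{-1}\Z^n$. The interpolants agree on common faces and define a continuous map $h$ on $K$. By Taylor's formula,
\[
\|h-\widehat H\|=O(M^{-(l+1)/3})\le M^{-A}/2\quad\text{on }K .
\]
So $h$ is $B$-tame with $B$ independent of $M$ and $H$. Apply Proposition~\ref{Standard}, reverse the chain, and append the linear homotopy from $h$ to $\widehat H|_K$. We obtain a chain $G_0,\dots,G_{2n}$ leading from $h^*$ to $\widehat H|_K$. Along all of it, the distance to $\Gamma_\xi$ is bounded below by a fixed power of $M$. Put $r:=B'!$.

\subsubsection*{Step 2: filling the cube}
Let $Q:=X\cap[-M,M]^n$. In case (C), extend $h^*$ by $y_0$ to the rest of $\partial Q$. The extension is continuous, since $K\cap\partial X$ consists of unit cells of dimension at most $n-2$.

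For a unit cube $P\subset Q$, let $\nu(P)$ be the sum of the degrees of $h^*$ on the facets of $P$ that lie in $\partial Q$, oriented as parts of $\partial P$. The numbers $\nu(P)$ are bounded because $\mathcal L$ is finite. Hence $\Delta:=\sum_P\nu(P)$ is $O(M^{n-1})$. Let $e$ be the sign of $\Delta$, with $e=1$ if $\Delta=0$. Mark $|\Delta|$ unit cubes within a bounded distance of one facet of $Q$. Put $e(P):=e$ for the marked cubes and $e(P):=0$ for the others.

By Lemma~\ref{Flow}, the function $e(P)-\nu(P)$ is the divergence of a bounded integer flow between adjacent cubes. For each integer, fix once and for all a polynomial map $I^{n-1}\to Y$ of that topological degree, equal to $y_0$ on the boundary. On the common facet of adjacent cubes $P$ and $P'$, oriented as a part of $\partial P$, place the map whose degree is the flow from $P$ to $P'$.

Each $\partial P$ now carries a map into $Y$. This map equals $y_0$ on the faces of dimension $n-2$, so its degree is the sum of the degrees on the facets, namely $e(P)$. Up to translation, these boundary maps belong to a finite set independent of $M$ and $H$.

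For each member of this set we choose an extension to $P$. If $e(P)=0$, Hopf's theorem gives a continuous extension $u\colon P\to Y$. If $e(P)\ne0$, let $z$ be the centre of a cube of mesh $1/r$ in $P$. Put $u(\xi):=\ell_{e(P)}(\xi-z)$ on a small ball about $z$, and use Hopf's theorem to extend $u$ to the rest of $P$ with values in $Y$.

We can make $u$ smooth on each cube of mesh $1/r$. Identify $P$ with $I^n$, and let $a_{i,0},a_{i,1}$ be the maps on the facets $\xi_i=0$ and $\xi_i=1$, regarded as independent of $\xi_i$. Then
\[
u_0:=y_0+\sum_{i=1}^n\big((1-\xi_i)(a_{i,0}-y_0)+\xi_i(a_{i,1}-y_0)\big)
\]
is piecewise polynomial and agrees with $u$ on $\partial P$. Replace $u-u_0$ by a uniformly close smooth map supported in the interior of $P$, keeping it unchanged on a fixed ball about $z$ if $P$ is marked.

The extensions define a map $\Theta$ on $Q$. Only finitely many of them are used. Hence $\Theta$ is a translate of $\ell_e$ on a ball of fixed radius $\rho$ in each marked cube, and $\dist(\Theta(\xi),\Gamma_\xi)$ is bounded below by a positive constant outside these balls. In case (C) we use here that $\Theta=y_0$ on $Q\cap\partial X$. We may take $\rho<1/(8r)$.

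\subsubsection*{Step 3: the collar}
For $\xi\in X$ with $\|\xi\|_\infty\ge M$, let $\pi(\xi)\in K$ be the nearest point of $[-M,M]^n$. On the layer $M+s\le\|\xi\|_\infty\le M+s+1$, where $s\ge0$ is an integer, put
\[
t_s(\xi):=1-\prod_{i=1}^n\big(1-[\,|\xi_i|-M-s\,]_+\big).
\]
This function is a polynomial on each unit cube. It equals $0$ on the inner boundary of the layer and $1$ on the outer one. Extend $\Theta$ to $X$ by
\[
\Theta(\xi):=\begin{cases}
G_s(\pi(\xi),t_s(\xi))&\text{on the layers }s=0,\dots,2n,\\
\widehat H\big((1-t_s(\xi))\pi(\xi)+t_s(\xi)\xi\big)&\text{on the layer }s=2n+1,\\
\widehat H(\xi)&\text{for }\|\xi\|_\infty\ge M+2n+2 .
\end{cases}
\]
The map $\Theta$ is continuous. It is smooth on each closed cube of mesh $1/r$, with derivatives of each order bounded independently of $M$ and $H$. The points $\xi$ and $\pi(\xi)$ have the same zero coordinates. So for some fixed $A'$ we have $\dist(\Theta(\xi),\Gamma_\xi)\ge M^{-A'}$ outside the balls of Step~2.

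\subsubsection*{Step 4: smoothing}
Choose a smooth nondecreasing function $\beta\colon\R\to\R$ such that $\beta(s+1/r)=\beta(s)+1/r$, $\beta=0$ near $0$, and $\beta(s)=s$ for $1/(4r)\le s\le3/(4r)$. Apply it to each coordinate. Every point of $X$ has a neighbourhood in $X$ that $\beta$ maps into a single cell of mesh $1/r$. Thus $\Theta\circ\beta$ is smooth, with bounded derivatives of each order. The map $\beta$ is the identity on the balls of Step~2, and it sends no other point into them.

Let $\chi\colon\R^n\to[0,1]$ be smooth, equal to $1$ for $\|x\|_\infty\le3/2$ and to $0$ for $\|x\|_\infty\ge2$. Put
\[
\phi(\xi):=\xi+\chi(\xi/M)(\beta(\xi)-\xi).
\]
For $\|\xi\|_\infty\ge3M/2$, the point $\phi(\xi)$ lies well inside the region where $\Theta=\widehat H$. Hence $\Theta\circ\phi$ is also smooth with bounded derivatives. Let $\psi$ be a fixed smooth map that collapses $\mathbb B$ to $x^\circ$, maps the concentric ball of radius $1/4$ into itself, and is the identity outside it. Define
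\[
\Phi(x):=\Theta\big(\phi(M\psi(x))\big),\qquad x\in X .
\]
Since $M$ is even, $Mx^\circ$ is a vertex of the unit grid, and so $\Phi=y_0$ on $\mathbb B$. After rescaling, the marked cubes lie outside the ball of radius $1/4$ about $x^\circ$. Both $\phi$ and $\psi$ preserve $X$ and keep zero coordinates equal to zero. In view of \eqref{nest}, properties (a)--(d) hold on $X$, with $\Phi=\widehat H$ already for $\|x\|_\infty\ge2$.

In case (C) it remains to extend $\Phi$ to $\R^n$. Let $H_0$ be $\widehat H$ multiplied by a fixed smooth function that vanishes near $0$ and equals $1$ for $\|x\|\ge1$. On $X$, the difference $\Phi-H_0$ is supported in $[0,2]^n$. Extend it one coordinate at a time by Seeley's operator \cite{Seeley}, which is bounded in every $C^k$ norm. Multiply the extension by a fixed cutoff equal to $1$ on $[-2,2]^n$ and supported in $(-3,3)^n$, and add $H_0$.
\end{proof}

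\section{The number of solutions}\label{Number}

All statements of this section hold in each of the cases (P), (C) and (E). In case (P), $H$ is the pair $(f^\infty,g^\infty)$ and $p$ is a pair of lower order perturbations.

\begin{theorem}\label{Main}
For each $n\ge2$ there is $c_n>0$, and for each $A>0$ there is $d_0=d_0(n,A)$, such that the following holds. Let $d\ge d_0$, and let $H\in\mathcal H_d$ satisfy $\kappa(H)\le d^A$. Then for every integer $j$ with $0\le j\le c_nd^n$ there is a polynomial map $p$ of degree at most $d-1$ such that $H+p$ has exactly $|\delta(H)|+2j$ solutions, all nondegenerate.
\end{theorem}

We identify $\R^n$ with the open upper hemisphere of $\Sp^n$ by
\[
(u,t)=\frac{(x,1)}{\sqrt{1+\|x\|^2}},\qquad x=u/t,
\]
and fix $t_0\in(0,1)$ such that $\|x\|_\infty\ge3$ whenever $0<t\le t_0$. A map $\Psi$ \emph{has parity $k$} if $\Psi(-u,-t)=(-1)^k\Psi(u,t)$. A polynomial of parity $k$ and degree at most $k$ agrees on $\Sp^n$ with a form of degree $k$: multiply its monomials by suitable powers of $\|u\|^2+t^2$.

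\begin{proof}[Proof of Theorem~\ref{Main}]
We may assume $\|H\|=1$. Let $M$ be the least even integer with $M\ge d^{3/4}$. Then $\mu(H)\ge M^{-2A}$, and \eqref{deriv} gives $\|H\|_{C^k}\le C_kM^{2k/3}$. For large $d$, Proposition~\ref{Model} provides $\Phi$, $e$ and the balls $\mathbb D_i$.

\subsubsection*{Additional pairs of solutions}
By Hopf's theorem and smoothing, there is a smooth map $w\colon\R^n\to\R^N$, supported in $(0,1)^n$, such that $y_0+w$ takes values in $\Gamma$ at exactly two points, near which it is a translate of $\ell_1$ and of $\ell_{-1}$ respectively. Let $\Lambda\ge1$ be a constant depending only on $n$, to be chosen below. For large $d$, the ball of radius $1/16$ about $x^\circ$ contains at least $c_nd^n$ disjoint cubes $x^i+[0,\Lambda/d]^n$, where $c_n>0$ depends only on $n$. Take $j$ of them and put
\[
W(x):=\sum_{i=1}^jw\big(d(x-x^i)/\Lambda\big).
\]

\subsubsection*{The lower order terms}
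For $t>0$ define
\[
\Psi_1(u,t):=\frac{\Phi(u/t)-H(u)}{t},\qquad\Psi_2(u,t):=\frac{W(u/t)}{t}.
\]
For $0<t\le t_0$ the numerator of $\Psi_1$ equals $\widehat H(u)-H(u)$. This expression is smooth on the band $|t|\le t_0$, has parity $d$, and vanishes for $t=0$. Hence $\Psi_1$ extends to a smooth map of parity $d-1$ on $\Sp^n$. By \eqref{deriv} and (b),
\[
\|\Psi_1\|_{C^k}\le C_kM^{k+1}\qquad\text{for all }k .
\]
Extend $\Psi_2$ with parity $d-1$ as well. For $k=0,1,2$ we have $\|\Psi_2\|_{C^k}\le C(d/\Lambda)^k$, where $C$ depends only on $n$.

Let $S$ be the form of degree $d-1$ that agrees with $T_d(\Psi_1+\Psi_2)$ on $\Sp^n$, and put $p(x):=S(x,1)$. It suffices to count the solutions of
\[
F(x):=\frac{H(x)+p(x)}{(1+\|x\|^2)^{d/2}}=H(u)+tS(u,t)=\Phi(x)+W(x)+E_1(x)+E_2(x),
\]
where $E_i:=t\,(T_d\Psi_i-\Psi_i)$.

The map $x\mapsto(u,t)$ has bounded derivative. By Lemma~\ref{Jackson}(i),
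\[
\|E_1\|_{C^1(\R^n)}\le C_kd^{-k}M^{k+2}\qquad\text{for all }k.
\]
Since $M=O(d^{3/4})$, this norm decays faster than every power of $d$. By Lemma~\ref{Jackson}(ii), the same is true of the $C^1$ norm of $E_2$ outside $\mathbb B$. On $\mathbb B$, Lemma~\ref{Jackson}(i) with $k=1$ gives
\[
\|E_2\|\le C/\Lambda,\qquad\|DE_2\|\le Cd/\Lambda^2,
\]
again with $C$ depending only on $n$. All these estimates are uniform in $H$ and $j$.

\subsubsection*{Counting}
On each of the $j$ small cubes, in the variable $v=d(x-x^i)/\Lambda$, the $C^1$ distance from $F$ to $y_0+w(v)$ is at most $C/\Lambda+o(1)$. On the rest of $\mathbb B$, the map $F$ is within $C/\Lambda+o(1)$ of $y_0$. Fix $\Lambda$ large enough. Then for large $d$ the map $F$ has exactly $2j$ solutions in $\mathbb B$. They are nondegenerate, and their indices add up to zero.

On $\mathbb D_i$, in the variable $v=M(x-z_i)$, the $C^1$ distance from $F$ to $\ell_e(v)$ is $o(1)$. So $\mathbb D_i$ contains exactly one solution, which is nondegenerate and has index $e$. By (d) there are no other solutions.

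If there are $\nu$ balls $\mathbb D_i$, then \eqref{sum} gives $e\nu=\delta(H)$. Hence $\nu=|\delta(H)|$, and the total number of solutions is $|\delta(H)|+2j$.
\end{proof}

\begin{corollary}\label{Converse}
Let $n\ge2$, $d\ge d_0(n,A)$, and let $H\in\mathcal H_d$ satisfy $\kappa(H)\le d^A$. Then $H+p$ has a solution for every polynomial map $p$ of degree at most $d-1$ if and only if $\delta(H)\ne0$.
\end{corollary}

\begin{proof}
Sufficiency is the degree theorem of \cite{Gowda,PN}. Necessity is the case $j=0$ of Theorem~\ref{Main}.
\end{proof}

\begin{remark}
By \eqref{sum}, the number of solutions always has the form $|\delta(H)|+2j$ when they are all nondegenerate. Each such solution is a simple zero of one of at most $2^n$ square systems of degree at most $d$, so there are at most $(2d)^n$ of them. The range of $j$ in Theorem~\ref{Main} is therefore optimal apart from the value of $c_n$.
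\end{remark}

\begin{remark}
In case (E), let $F$ be a polynomial map whose \emph{lowest} order term $H$ satisfies the hypotheses of Theorem~\ref{Main} and $\delta(H)=0$. Take $p$ for $j=0$. The form $H(x)+t^dp(x/t)$ vanishes only at the origin of $\R^{n+1}$. So the polynomial map $F(x)+t^dp(x/t)$ has an isolated zero there, and it equals $F$ for $t=0$. This answers the polynomial version of \cite[Question~4.3]{CL} affirmatively for such maps $F$.
\end{remark}

We now drop the restrictions on $d$ and $\kappa$. Multiplying $H$ by $\|x\|^{2k}$ changes neither its solutions nor $\delta(H)$, but it enlarges the space of lower order terms. For a single $H$, the next theorem would follow from the theorems of Hopf and Weierstrass. Its content is that one exponent serves for all $R_0$ maps, however close they are to losing that property.

\begin{theorem}\label{Uniform}
For all $n\ge2$ and $d\ge1$ there is $k_0=k_0(n,d)$ such that the following holds. For every $H\in\mathcal H_d$ that is $R_0$ and every integer $k\ge k_0$, there is a polynomial map $p$ of degree less than $d+2k$ such that $\|x\|^{2k}H+p$ has exactly $|\delta(H)|$ solutions, all nondegenerate.
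\end{theorem}

\begin{proof}
Apply Lemma~\ref{UPC} to the bounded open semialgebraic set
\[
U:=\{H\in\mathcal H_d : \|H\|<2,\ \mu(H)>0\}.
\]
Every $R_0$ map of norm $1$ is $\gamma(0)$ for some $\gamma$ in the compact set $\mathcal C$. Every $\gamma\in\mathcal C$ satisfies $\mu(\gamma(s))\ge cs^m$. Put
\[
G_\gamma(u,t):=\gamma(t^2)(u).
\]
This is a polynomial of parity $d$ and degree at most $d+2l$. For $x\in X$ with $0<t\le t_0$,
\begin{equation}\label{equator}
\dist(G_\gamma(u,t),\Gamma_x)\ge c_1t^{2m},\qquad c_1:=c\,(1-t_0^2)^{d/2}.
\end{equation}

Fix $\gamma\in\mathcal C$. Apply Proposition~\ref{Model} to $\gamma(1)$, with $A=1$, $B_k=\|\gamma(1)\|_{C^k}$ and one sufficiently large $M$. For $0<t\le t_0$ the resulting map $\Phi$ equals $(1-t^2)^{-d/2}\gamma(1)(u)$. Replace it there by $\lambda(t)\gamma(s(t))(u)$. Here $\lambda>0$ and $0<s\le1$ are smooth, and $(\lambda,s)$ equals $(1,t^2)$ for $t\le t_0/2$ and $((1-t^2)^{-d/2},1)$ near $t_0$. The modified map $\Phi$ equals $G_\gamma$ for $t\le t_0/2$. On the part of $X$ where $t\ge t_0/2$, outside the balls $\mathbb D_i$, it stays at a positive distance from $\Gamma_x$.

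The map $(\Phi-G_\gamma)/t^{2m}$ vanishes for $t\le t_0/2$, so it extends to a smooth map of parity $d$ on $\Sp^n$. By Lemma~\ref{Jackson}, there is a polynomial $S$ of parity $d$ within $\epsilon<c_1$ of it in $C^1$. For $\gamma'\in\mathcal C$ consider
\[
G_{\gamma'}+t^{2m}S .
\]
For $0<t\le t_0/2$ we have $\|S\|\le\epsilon$, so by \eqref{equator} this map has no solutions there. For $t\ge t_0/2$ it is as close to $\Phi$ in $C^1$ as we wish, provided that $\epsilon$ is small and $\gamma'$ is near $\gamma$. Its solutions are then all nondegenerate and have the same index.

For all $k\ge k(\gamma)$, this polynomial agrees on $\Sp^n$ with a form of degree $d+2k$. The restriction of that form to $t=0$ is $\|u\|^{2k}\gamma'(0)(u)$. Setting $t=1$, we obtain a map $\|x\|^{2k}\gamma'(0)+p$ with $\deg p<d+2k$ whose solutions are nondegenerate and of one index. If $\gamma'(0)$ is $R_0$, their number is $|\delta(\gamma'(0))|$ by \eqref{sum}.

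Finitely many of these neighbourhoods cover $\mathcal C$. We take for $k_0$ the largest of the corresponding numbers $k(\gamma)$.
\end{proof}

\section{Random leading terms}\label{Generic}

In this section $H$ has the \emph{Kostlan distribution}, that is, the standard Gaussian distribution on $\mathcal H_d$ for the Bombieri--Weyl norm. Its $N$ components are independent, each with covariance $\langle x,y\rangle^d$. Again all three cases are allowed, and $n\ge2$ is fixed.

\begin{theorem}\label{Random}
For every $a>0$, the conclusions of Theorem~\ref{Main} and Corollary~\ref{Converse} hold with probability $1-O(d^{-a})$ as $d\to\infty$.
\end{theorem}

\begin{proof}
It suffices to prove
\[
\mathbb P(\kappa(H)>T)\le Cd^{(n^2-1)/2}/T\qquad\text{for }T\ge1,
\]
and to take $A:=a+(n^2-1)/2$. Put $R:=(2\dim\mathcal H_d)^{1/2}=O(d^{(n-1)/2})$. The event $\|H\|\le R$ has probability at least $1/2$. It is independent of $\kappa(H)$, which depends only on $H/\|H\|$. So it is enough to bound the probability that $\kappa(H)>T$ and $\|H\|\le R$.

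On this event $\mu(H)<R/T$. Hence, for some $1\le k\le n$, there is a unit vector in a $k$-dimensional coordinate subspace at which $k$ of the components of $H$ are less than $R/T$ in absolute value. The unit sphere of this subspace has a net of mesh $1/(T\sqrt d)$ with at most $C(T\sqrt d)^{k-1}$ points. By \eqref{deriv}, the same $k$ components are at most $CR/T$ in absolute value at some point of the net. At a given point they are independent standard Gaussians. Summing over the choices of subspace, components and point, we get the bound
\[
C\sum_{k=1}^n(T\sqrt d)^{k-1}(R/T)^k\le Cd^{(n^2-1)/2}/T .\qedhere
\]
\end{proof}

Constant perturbations behave very differently.

\begin{proposition}\label{Constants}
With probability tending to $1$ as $d\to\infty$, the map $H+q$ has a solution for every constant $q\in\R^N$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the union of two disjoint closed balls in $\R^{n-1}$. Let $F\colon\Omega\to\Sp^{n-1}$ map them homeomorphically onto two caps whose interiors cover the sphere. The map $(w,s)\mapsto F(w)/s$ embeds each component of $\Omega\times[1/2,2]$ in $\R^n$, and the interiors of the two images cover $\Sp^{n-1}$. By compactness and the stability of the degree, there is $\epsilon>0$ such that\[
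F(w)-sv+E(w,s)=0
\]
is solvable in $\Omega\times[1/2,2]$ for every unit vector $v$ and every continuous $E$ with $\|E\|\le\epsilon$.

Put $\widetilde F:=(F,F)$ in case (P), and $\widetilde F:=F$ otherwise. Suppose that
\begin{equation}\label{pattern}
\|H\circ\varphi-\widetilde F\|<\epsilon\quad\text{on }\Omega
\end{equation}
for some continuous $\varphi\colon\Omega\to\Sp^{n-1}\cap\operatorname{int}X$. We claim that every $H+q$ then has a solution. If $\varrho(q)=0$, the origin is one. Otherwise let $q':=q/\|\varrho(q)\|$ and $v:=-\varrho(q')$. Since $\varrho$ is $1$-Lipschitz, $\varrho(H(\varphi(w))+sq')$ is within $\epsilon$ of $F(w)-sv$. It therefore vanishes at some $(w,s)$. By homogeneity, a positive multiple of $\varphi(w)$ is a solution of $H+q$.

Now fix $J$ distinct unit vectors with positive coordinates. At each of them take the chart of Section~\ref{Prelim}, rescaled by $v=w/\sqrt d$. In one chart, the covariance of each component of $H$ converges, with all derivatives, to $\exp(-\|w-w'\|^2/2)$. The covariances between different charts tend to zero. So the $J$ maps $H\circ\varphi$ converge in law, in $C(\Omega)$, to independent Gaussian fields with independent components of the form
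\[
\exp(-\|w\|^2/2)\sum_\alpha\xi_\alpha w^\alpha/\sqrt{\alpha!},
\]
where the $\xi_\alpha$ are independent standard Gaussians.

By Weierstrass' theorem, the law of such a field has full support in $C(\Omega)$. Thus the open condition \eqref{pattern} has some probability $p_0>0$ under it. The lower limit of the probability that \eqref{pattern} holds in at least one chart is therefore at least $1-(1-p_0)^J$. Since $J$ is arbitrary, the proposition follows.
\end{proof}

\begin{corollary}
Let $n\ge3$ be odd, and let $d\to\infty$ through even values. With probability tending to $1$, a Kostlan pair $(f,g)$ of homogeneous maps of degree $d$ has both of the following properties:
\begin{enumerate}
\item[(i)] $\mathrm{PCP}(f+p,g+q)$ is solvable for all constant vectors $p$ and $q$;
\item[(ii)] $\mathrm{PCP}(f+p,g+q)$ has no solution for some polynomial maps $p$ and $q$ of degree at most $d-1$.
\end{enumerate}
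\end{corollary}

\begin{proof}
The map $\min\{f,g\}$ is even. For an $R_0$ pair its degree therefore satisfies $\delta=(-1)^n\delta$, so $\delta=0$. Apply Proposition~\ref{Constants} and Theorem~\ref{Random} in case (P).
\end{proof}

\end{document}
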